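\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[small,compact]{titlesec}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
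\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}

\title{Calibrated ISALT: Inference of large time-step schemes\\ for ergodic systems beyond the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large time-step scheme for an ergodic SDE can be inferred by regressing the flow map on a few basis functions. Li, Lu and Ye proved that the least squares estimator from $M$ trajectories of $N$ steps converges to the projection of the flow map at the rate $n^{-1/2}$, where $n=MN$. We improve this theorem by reweighting the data. From the same data, our estimator is asymptotically normal with a covariance that is never larger than that of least squares and is locally minimax for every $N$. If the weights may also use the paths between the grid times, and the system is smooth and geometrically ergodic, the error is $O(n^{-1+\varepsilon})$ for any prescribed $\varepsilon>0$. This holds for any time-step and any dimension, and it allows degenerate noise and data out of equilibrium. The exponent $1$ is optimal.

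The results apply to the double-well potential, a 2D gradient system and the stochastic Lorenz system. For smooth nonlinear scalar equations, the variance of the noise coefficient estimated from the same data drops from order $\delta$ to $O(\delta^2)$, where $\delta$ is the time-step.
\end{abstract}

\tableofcontents

\section{Introduction}

Long simulations of SDEs with locally Lipschitz drift are costly, because explicit schemes can be unstable and implicit schemes need small steps to be accurate \cite{MSH02}. The ISALT framework of Li, Lu and Ye \cite{LLY21} pays this cost once. It runs a fine solver offline and fits to the output an explicit scheme with a large time-step. The offline cost is then governed by how fast the fitted coefficients converge.

More precisely, consider the ergodic equation
\begin{equation}\label{eq:sde}
d\mX_t=f(\mX_t)\,dt+\sigma\,d\mB_t ,
\end{equation}
with $f:\R^d\to\R^d$ locally Lipschitz, $\sigma\in\R^{d\times m}$, and $\mB$ a Brownian motion in $\R^m$. The data are $M$ independent trajectories, each with $N$ steps of size $\delta$, and we put $n=MN$. The main theorem of \cite{LLY21} (Theorem 3.5 in the arXiv version) concerns data in equilibrium. It states that the least squares estimator converges to the projection coefficients $c^*$ of the flow map, and that it is asymptotically normal at the rate $n^{-1/2}$ when one of $M,N$ tends to infinity.

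Least squares leaves two facts unused: the law of the noise is known, and the equilibrium law does not change in time. We introduce nonnegative weights that make the sample agree with both facts, and we solve the weighted regression. The target $c^*$ is unchanged and no further simulation is needed. We prove the following.
\begin{itemize}
\item \emph{The optimal covariance from the same data.} The calibrated estimator is asymptotically normal, with a covariance given by a variational formula for each $N$ (Theorem \ref{thm:grid}). This covariance is never larger than that of least squares, and it is locally minimax (Theorem \ref{thm:gridlow}). The ratio of the two variances can be as large as a multiple of $1/\delta$ (Proposition \ref{prop:gain}). We also correct the least squares covariance stated in \cite{LLY21} (Remark \ref{rmk:correct}).
\item \emph{The rate $n^{-1+\varepsilon}$ from the same simulation.} Suppose that $O(n^\varepsilon)$ It\^o integrals per step are recorded before the trajectories are downsampled. For smooth, geometrically ergodic systems that are elliptic or hypoelliptic, the error is then at most $n^{-1+\varepsilon}$, except with a probability smaller than any power of $1/n$ (Theorem \ref{thm:path}). The initial conditions need not follow the invariant measure. No exponent above $1$ is possible (Theorem \ref{thm:pathlow}).
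\end{itemize}
As in the theory of \cite{LLY21}, the data are exact solutions of \eqref{eq:sde}. The lower bounds concern estimators that, like least squares and like ours, see the system only through the data and the basis functions.

The later results on this regression problem that we know of keep the rate $n^{-1/2}$. Asymptotic normality was extended to nonlinear parametrizations in \cite{LLTY22}. Finite-sample bounds for least squares with dependent data were obtained in \cite{TFS22,ZTPM23,ZT26}; in particular, \cite{ZTPM23} matches the asymptotic variance of least squares for imperfect models, up to a constant. The neural flow maps of \cite{MBH26,PPY26} address a different error, since they enlarge the approximation class.

Our tools have several origins. Calibration weights come from survey sampling \cite{DS92}, and reweighting toward stationarity is used in molecular dynamics \cite{WNP17}. Growing families of control variates are known to beat the Monte Carlo rate for integrals against a given distribution \cite{OGC17,PS19}. Control variates built from martingales and Poisson equations appear in \cite{New94,HG02,RS17,BMS19}. That the convex hull of $n$ bounded independent samples comes within order $1/n$ of their mean is a theorem of Hayakawa \cite{Hay26}, of which we prove a simple variant. Efficiency for Markov chains goes back to \cite{GW95}. Our bound for $N\to\infty$ has the form found for Markov decision processes in \cite{KU19,LQKM20}, with the noise in the role of the action. For $N=1$ and no recorded noise, the problem is that of equal marginals, solved by a least squares correction in \cite{PS05}. What we add is the exact bound for every $N$ with an estimator that attains it, and the optimal exponent for the projection of the flow map. The second result rests on the fact that, although the flow map is infinite-dimensional, the terms of the normal equations have smooth martingale integrands in only $1+2d+m$ variables.

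Table \ref{tab:notation} lists the notation. Section \ref{sec:method} constructs the estimator, and Section \ref{sec:conv} proves its convergence and optimality. Section \ref{sec:ex} treats the three systems of \cite{LLY21}, and Section \ref{sec:end} discusses open questions.

\begin{table}[ht]
\centering
\caption{Notations}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Description\\ \midrule
$\cA$, $P_t$, $\mu$ & generator, semigroup and invariant measure of \eqref{eq:sde}\\
$X_j$, $\xi_j$, $\zeta_j$ & state at $t_j=j\delta$, Brownian increment, recorded noise\\
$Z_j=(X_j,\zeta_j,X_{j+1})$, $\Pi$ & one step, and its law in equilibrium\\
$\phi$, $c^*$ & basis functions and projection coefficients\\
$\widehat c$, $\wt c$ & least squares estimator and calibrated estimator\\
$L$, $I$ & length and number of blocks\\
$H_i\in\R^J$, $w_i$ & controls and weight of block $i$\\
$n=MN$, $\Lambda=\lceil\log^2n\rceil$ & data size and decorrelation length\\
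$O(n^{-\infty})$ & $O(n^{-k})$ for every $k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Calibrated inference of schemes from data}\label{sec:method}

We assume throughout that \eqref{eq:sde} does not explode and has an invariant probability measure $\mu$. Unless another initial law is specified, $\E$, the $L^2$ inner product $\ip{\cdot,\cdot}$ and its norm $\|\cdot\|$ refer to the process started from $\mu$. We write $\E_x$ for the process started at $x$. The time-step $\delta>0$ is fixed and need not be small.

\subsection{Projection of the flow map}

Let $X_j=\mX_{t_j}$ and $\xi_j=\mB_{t_{j+1}}-\mB_{t_j}$. The regression treats each coordinate separately, so we fix one and let $Y_j$ be that coordinate of $(X_{j+1}-X_j)/\delta$. Given basis functions $\phi=(\phi_0,\dots,\phi_p)^\top$, the inferred scheme approximates $Y_j$ by $c^\top\phi(X_j,\xi_j)$. The best coefficients in mean square are
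\[
c^*=A^{-1}b,\qquad A=\E[\phi\phi^\top],\quad b=\E[\phi Y_0],\quad \phi=\phi(X_0,\xi_0).
\]
The estimator $\widehat c$ of \cite{LLY21} replaces both expectations by averages over the $n$ steps. We consider two kinds of data.

\paragraph{Grid data} We observe $Z_j=(X_j,\zeta_j,X_{j+1})$ for $0\le j<N$ in each trajectory. Here $\zeta_j\in\R^r$, with $m\le r\le\infty$, consists of the first $r$ coefficients of $d\mB$ on $[t_j,t_{j+1}]$ in a fixed orthonormal basis of $L^2([0,\delta];\R^m)$. The first $m$ coefficients are $\xi_j/\sqrt\delta$. Thus $\zeta_j$ has the standard Gaussian law $\nu$ and is independent of the past. The data of \cite{LLY21} are the case $r=m$.

\paragraph{Path data} We observe $(\mX_t,\mB_t)$ for $0\le t\le t_N$ in each trajectory. This idealizes the output of the solver before downsampling.

\subsection{Calibration of the data}

Cut each trajectory into consecutive blocks of $L$ steps, and discard an incomplete last block. This gives $I=M\lfloor N/L\rfloor$ blocks, and a bar denotes the average over them. To block $i$ we attach a vector $H_i\in\R^J$ of \emph{controls}, whose mean in equilibrium is zero for every drift. The weights solve the strictly convex quadratic program
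\begin{equation}\label{eq:weights}
w=\operatorname{argmin}\Big\{\ov{(w-1)^2}+\lambda^{-1}\big|\ov{wH}\big|^2:\ w_i\ge0,\ \ov w=1\Big\}.
\end{equation}
With $^+$ denoting the pseudo-inverse, the calibrated estimator is
\begin{equation}\label{eq:est}
\wt c=\wt A^+\wt b,\qquad \wt A=\wt\Pi(\phi\phi^\top),\quad \wt b=\wt\Pi(\phi Y),\qquad
\wt\Pi(G)=\frac1{IL}\sum_{i=1}^Iw_i\sum_{j\in\text{block }i}G(Z_j).
\end{equation}
We describe the controls for a block that starts at time $0$. The others are obtained by shifting time.

\paragraph{Grid controls} Let $(v^{(l)})_{l\ge1}$ and $(h^{(l)})_{l\ge1}$ enumerate the real and imaginary parts of
\[
e^{\ii\omega\cdot x}\qquad\text{and}\qquad e^{\ii\omega\cdot x}\big(e^{\ii\omega'\cdot\zeta}-e^{-|\omega'|^2/2}\big),
\]
respectively, where $\omega,\omega'$ are rational vectors with finitely many nonzero entries. Set $K=\lceil\log n\rceil$ and $\lambda=1/K$. Set $L=N$ if $N\le\Lambda^2$, and $L=\Lambda$ otherwise. The entries of $H$ are
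\begin{equation}\label{eq:gridH}
L^{-1/2}\sum_{j<L}h^{(l)}(X_j,\zeta_j)\quad(l\le K),\qquad v^{(l)}(X_j)-v^{(l)}(X_0)\quad(l\le K,\ 1\le j\le L).
\end{equation}

\paragraph{Path controls} Fix $\varepsilon\in(0,1)$ and let $D=1+2d+m$. Set $K=\lceil n^{\varepsilon/(3D+2)}\rceil$, $\lambda=n^{-3}$ and $L=1$. Let $\Omega=K^{-1}\mathbb Z\cap[-K,K]$ and $\mU_t=(t,\mX_0,\mX_t,\mB_t-\mB_0)\in\R^D$. The entries of $H$ are the real and imaginary parts of
\begin{equation}\label{eq:pathH}
e^{\ii\omega\cdot X_1}-e^{\ii\omega\cdot X_0}\quad(\omega\in\Omega^d),\qquad
\int_0^\delta e^{\ii\omega\cdot\mU_t}\,d\mB_t^l\quad(\omega\in\Omega^D,\ l\le m).
\end{equation}
Their number is $J=O(K^{2D})=O(n^{2\varepsilon/3})$.

\subsection{Algorithm}

The weights do not involve the basis functions, so one set of weights serves all coordinates and all candidate schemes.

\begin{algorithm}[H]
\caption{Calibrated inference of a scheme}
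\begin{algorithmic}[1]
\Require A fine solver, a time-step $\delta$, and basis functions $\phi$.
\Ensure The coefficients of the inferred scheme.
\State Simulate $M$ trajectories on $[0,N\delta]$ and keep the steps $Z_j$.
\State Compute the controls \eqref{eq:gridH}, or accumulate the controls \eqref{eq:pathH} while the solver runs.
\State Solve \eqref{eq:weights} for the weights.
\State Return $\wt c$ from \eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

\section{Convergence of estimators}\label{sec:conv}

Our first assumption is that of \cite[Theorem 3.5]{LLY21}.

\begin{assumption}\label{as:mom}
The stationary chain $(X_j)$ is ergodic, $\E[Y_0^4+|\phi(X_0,\xi_0)|^4]<\infty$, and $A$ is invertible.
\end{assumption}

It suffices for the limit theorem with $N$ fixed. The other results use a Lyapunov function $V$. We call a function \emph{tempered} if it is bounded by $C(V(x)+V(y)+|\xi|)^q$ for some $C$ and $q$, where $x,y$ are its state variables and $\xi$ is its noise variable. We call it \emph{tempered smooth} if it is smooth and its derivatives of all orders, including order zero, are tempered. The positive constants $c,C,q$ may change from line to line.

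\begin{assumption}\label{as:erg}
There is a $C^2$ function $V(x)\ge\max(1,c|x|)$ such that for each integer $q\ge1$ there are $C_q,\kappa_q>0$ with
\[
\cA V^q\le C_q-\kappa_qV^q,\qquad |P_tg-\mu(g)|\le C_qe^{-\kappa_qt}V^q\quad\text{whenever }|g|\le V^q .
\]
The basis functions are tempered.
\end{assumption}

The second inequality follows from the first when compact sets satisfy a minorization condition \cite{MSH02}. The first inequality gives $\mu(V^q)<\infty$ and
\begin{equation}\label{eq:moments}
\sup_{t\ge0}P_tV^q\le CV^q,\qquad \E_x[V_*^q]\le CV(x)^q,\qquad V_*:=\sup_{t\le\delta}V(\mX_t).
\end{equation}
The bound on $V_*$ follows from the maximal inequality for the supermartingale $e^{-C_{2q}t}V(\mX_t)^{2q}$.

\begin{lemma}\label{lem:dec}
Let Assumption \ref{as:erg} hold, and let the trajectories start from a law $\rho$ with $\rho(V)<\infty$. Select at most $n$ time windows in them, each preceded by at least $\Lambda-1$ unselected steps. If $\rho=\mu$, no gap is needed before the first window of a trajectory. Then the joint law of the states and noise increments in these windows is within $O(n^{-\infty})$, in total variation, of the law of independent windows in equilibrium.
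\end{lemma}

\begin{proof}
Going from the last window to the first, replace the conditional law of its initial state, given the earlier windows, by $\mu$. By the Markov property, each replacement costs at most $Ce^{-\kappa_1\delta(\Lambda-1)}\sup_t\rho(P_tV)$ in total variation.
\end{proof}

\subsection{Convergence of the estimator for grid data}

Let $\psi(Z_0)=A^{-1}\phi\,(Y_0-\phi^\top c^*)$, which is centered and square integrable. Fix $a\in\R^{p+1}$ and put $\psi_a=a^\top\psi$. For $u\in L^2(\mu)$ we have the orthogonal decomposition
\begin{equation}\label{eq:decomp}
\psi_a(Z_0)+u(X_1)-u(X_0)=g_u(X_0)+h_u(X_0,\zeta_0)+s_u(Z_0).
\end{equation}
Here $g_u$ is the conditional mean of the left side given $X_0$, and $g_u+h_u$ is its conditional mean given $(X_0,\zeta_0)$. Thus $s_u$ is the part due to the noise that was not recorded. Define
\begin{equation}\label{eq:SigmaN}
a^\top\Sigma_Na=\inf_{u\in L^2(\mu)}\big\{N\|g_u\|^2+\|s_u\|^2\big\},\qquad
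a^\top\Sigma_N^\LS a=\frac1N\Big\|\sum_{j<N}\psi_a(Z_j)\Big\|^2 .
\end{equation}
Lemma \ref{lem:proj} will show that the infimum is a quadratic form in $a$.

Under Assumption \ref{as:erg}, the function $g_0(x)=\E_x\psi_a(Z_0)$ is tempered and centered. Hence $u_*=\sum_{j\ge0}P_{j\delta}g_0$ is tempered, and $g_{u_*}=g_0+P_\delta u_*-u_*=0$. We write $h_*,s_*$ for $h_{u_*},s_{u_*}$ and define
\begin{equation}\label{eq:SigmaInf}
a^\top\Sigma_\infty a=\|s_*\|^2,\qquad a^\top\Sigma_\infty^\LS a=\|s_*\|^2+\|h_*\|^2 .
\end{equation}

Let $S=L^{-1/2}\sum_{j<L}\psi_a(Z_j)$, and let $\cC_L$ be the closed linear span of the variables \eqref{eq:gridH} over all $l\ge1$. Trigonometric polynomials with rational frequencies are dense in $L^2(\mu\otimes\nu)$. So $\cC_L$ contains $v(X_j)-v(X_0)$ for all $v\in L^2(\mu)$ and $j\le L$. It also contains $\sum_{j<L}h(X_j,\zeta_j)$ for all $h\in L^2(\mu\otimes\nu)$ with $\int h(x,\zeta)\nu(d\zeta)=0$.

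We call $(\ell,s)\in L^2(\mu)\times L^2(\Pi)$ a \emph{tangent pair} if
\begin{equation}\label{eq:tangent}
\mu(\ell)=0,\qquad \E[s(Z_0)\mid X_0,\zeta_0]=0,\qquad \E[\ell(X_0)+s(Z_0)\mid X_1]=\ell(X_1).
\end{equation}
For a pair $(\ell,s)$ we write $T_j=\ell(X_0)+\sum_{i<j}s(Z_i)$.

\begin{lemma}\label{lem:proj}
Let Assumption \ref{as:mom} hold.

{\rm(a)} For a tangent pair, $T_L\perp\cC_L$, and $\ip{T_L,G(Z_j)}=\ip{T_1,G(Z_0)}$ for all $j<L$ and $G\in L^2(\Pi)$.

{\rm(b)} Let $L=N$, and let $e^*$ be the component of $S$ orthogonal to $\cC_N$. Then $e^*=N^{-1/2}T_N$ for some tangent pair, and $\|e^*\|^2$ equals the infimum in \eqref{eq:SigmaN}.
\end{lemma}

\begin{proof}
(a) The sequence $T_j$ is a martingale, and $T_j$ is conditionally independent of $Z_j$ given $X_j$. By induction and \eqref{eq:tangent}, $\E[T_j\mid X_j]=\ell(X_j)$. It follows that $\ip{T_L,v(X_j)}=\mu(\ell v)$ for all $j\le L$, and that
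\[
\ip{T_L,G(Z_j)}=\ip{T_j+s(Z_j),G(Z_j)}=\ip{\ell(X_j)+s(Z_j),G(Z_j)}.
\]
The right side vanishes when $G=h(x,\zeta)$ has $\nu$-mean zero. This proves (a).

(b) Sum \eqref{eq:decomp} over the $N$ steps. The terms $u(X_N)-u(X_0)$, $\sum_jh_u(X_j,\zeta_j)$ and $g_u(X_j)-g_u(X_0)$ belong to $\cC_N$. Therefore
\[
e_u:=N^{-1/2}\Big[Ng_u(X_0)+\sum_{j<N}s_u(Z_j)\Big]\in S+\cC_N,\qquad \|e_u\|^2=N\|g_u\|^2+\|s_u\|^2 .
\]
Let $e'$ be the element of least norm in the closure of the affine space $\{e_u\}$. For pairs satisfying the first two conditions in \eqref{eq:tangent} we have $\|T_N\|^2=\|\ell\|^2+N\|s\|^2$, so the corresponding variables $T_N$ form a closed space. Hence $e'=N^{-1/2}T_N$ for such a pair.

Replacing $u$ by $u+v$ adds $P_\delta v-v$ to $g_u$, and adds $v(X_1)-\E[v(X_1)\mid X_0,\zeta_0]$ to $s_u$. By minimality, $e'$ is orthogonal to the resulting change of $e_u$. This means that
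\[
\mu\big(\ell\,(P_\delta v-v)\big)+\E[s(Z_0)v(X_1)]=0\qquad\text{for all }v\in L^2(\mu),
\]
which is the third condition in \eqref{eq:tangent}. By (a), $e'\perp\cC_N$. Since $e'\in S+\cC_N$, we conclude that $e'=e^*$.
\end{proof}

\begin{theorem}[Convergence for grid data]\label{thm:grid}
Let Assumption \ref{as:mom} hold, let the trajectories start from $\mu$, and use the grid controls. Consider either of the following limits.
\begin{itemize}
\item $M\to\infty$ with $N$ fixed. Put $(\Sigma,\Sigma^\LS)=(\Sigma_N,\Sigma^\LS_N)$.
\item $N\to\infty$ with $M\ge1$ varying arbitrarily, under Assumption \ref{as:erg}. Put $(\Sigma,\Sigma^\LS)=(\Sigma_\infty,\Sigma^\LS_\infty)$.
\end{itemize}
Then
\[
\sqrt n\,(\wt c-c^*)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad
\sqrt n\,(\widehat c-c^*)\xrightarrow{d}\mathcal N(0,\Sigma^\LS),\qquad \Sigma\preceq\Sigma^\LS .
\]
If $r=\infty$, then $\Sigma=0$. If one of $M,N$ is fixed, then also $\wt c\to c^*$ almost surely.
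\end{theorem}

\begin{proof}
\emph{Step 1: linearization.} We have $IL/n\to1$. The quantities $L$, $\sup|H|$, $\|S\|$ and $1/\lambda$ are bounded by powers of $\log n$.

If $L=N$, the blocks are independent. Otherwise Lemma \ref{lem:dec} applies to the odd-numbered blocks of the trajectories, and separately to the even-numbered ones. In both cases, for any centered vector-valued function $F$ of a block, possibly depending on $n$, the inequalities of Chebyshev and Hoeffding give
\begin{equation}\label{eq:block}
\sqrt I\;\ov F=O_P(\|F\|),\qquad \PP\big(|\ov H|>n^{-1/3}\big)=O(n^{-\infty}).
\end{equation}

Let $\widehat\Gamma=\ov{HH^\top}-\ov H\,\ov H^\top$. Without the constraints $w_i\ge0$, the minimizer in \eqref{eq:weights} is
\[
w_i=1-(H_i-\ov H)^\top(\widehat\Gamma+\lambda\Id)^{-1}\ov H .
\]
By \eqref{eq:block}, it satisfies $\max_i|w_i-1|\le n^{-1/4}$ with probability $1-O(n^{-\infty})$. On that event it also solves the constrained problem. The law of large numbers and the ergodic theorem now give $\wt A\to A$ and $\wt b\to b$ in probability. If $M$ or $N$ is fixed, the convergence is almost sure by the Borel--Cantelli lemma.

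On the same event, $\ov{wS}=\ov S-\widehat\beta^\top\ov H$ with $\widehat\beta=(\widehat\Gamma+\lambda\Id)^{-1}(\ov{HS}-\ov H\,\ov S)$. Let
\[
\beta=(\E[HH^\top]+\lambda\Id)^{-1}\E[HS],\qquad e=S-\beta^\top H .
\]
By \eqref{eq:block}, both $\widehat\beta-\beta$ and $\ov H$ are $O_P(n^{-1/3})$. Hence, with probability tending to one,
\begin{equation}\label{eq:lin}
\sqrt{IL}\;a^\top A^{-1}\wt A\,(\wt c-c^*)=\sqrt I\;\ov{wS}=\sqrt I\;\ov e+o_P(1).
\end{equation}
Since $\beta$ minimizes the ridge criterion,
\begin{equation}\label{eq:ridge}
\|e\|^2\le\|S-\beta_0^\top H\|^2+\lambda|\beta_0|^2\qquad\text{for all }\beta_0\in\R^J .
\end{equation}

\emph{Step 2: fixed $N$.} For large $n$ we have $L=N$. Let $e^*$ be as in Lemma \ref{lem:proj}(b). Apply \eqref{eq:ridge} to a fixed finite combination of controls that is close to $S-e^*$. Since $K\to\infty$ and $\lambda\to0$, we get $\limsup\|e\|\le\|e^*\|$. Since $e-e^*\in\cC_N$ is orthogonal to $e^*$, it follows that $\|e-e^*\|\to0$.

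By \eqref{eq:block}, we may replace $e$ by $e^*$ in \eqref{eq:lin}. The central limit theorem gives the limit $\mathcal N(0,\|e^*\|^2)$. For $\widehat c$ the same computation with $w=1$ gives $\mathcal N(0,\|S\|^2)$, and $\|e^*\|\le\|S\|$.

\emph{Step 3: $N\to\infty$.} Now $L\to\infty$. Put $e^*=L^{-1/2}\sum_{j<L}s_*(Z_j)$, so that $\|e^*\|=\|s_*\|$. By \eqref{eq:decomp},
\[
S-e^*=L^{-1/2}\Big[\sum_{j<L}h_*(X_j,\zeta_j)+u_*(X_0)-u_*(X_L)\Big]\in\cC_L .
\]
Let $h$ be a fixed finite combination of the $h^{(l)}$, with coefficient vector $\beta_0$. Martingale differences are orthogonal, so
\[
\|S-\beta_0^\top H\|\le\|s_*\|+\|h_*-h\|+2L^{-1/2}\|u_*\| .
\]
Thus \eqref{eq:ridge} gives $\limsup\|e\|\le\|s_*\|$.

We next show that $e^*$ is nearly orthogonal to $\cC_L$. Let $s$ be bounded with $\E[s(Z_0)\mid X_0,\zeta_0]=0$, and define $\ell_j(X_j)=\E[s(Z_0)\mid X_j]$ for $j\ge1$. By Assumption \ref{as:erg},
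\[
\|\ell_j\|^2=\E\big[s(Z_0)\,P_{(j-1)\delta}\ell_j(X_1)\big]\le C\sup|s|^2\,e^{-\kappa_1\delta j}.
\]
The Markov property gives $\E[\ell_j(X_0)\mid X_1]=\ell_{j+1}(X_1)$. So $(\ell,s)$ is a tangent pair for $\ell=\sum_{j\ge1}\ell_j$. Since $e-e^*\in\cC_L$, Lemma \ref{lem:proj}(a) yields
\[
|\ip{e-e^*,e^*}|=|\ip{e-e^*,e^*-L^{-1/2}T_L}|\le\|e-e^*\|\big(\|s_*-s\|+L^{-1/2}\|\ell\|\big).
\]
The norm $\|e-e^*\|$ is bounded, and $s$ can be taken arbitrarily close to $s_*$. Hence the left side tends to zero, and
\[
\|e-e^*\|^2=\|e\|^2-\|s_*\|^2-2\ip{e-e^*,e^*}\to0 .
\]
Again we may replace $e$ by $e^*$ in \eqref{eq:lin}.

If the trajectories are listed one after another, $\sqrt I\,\ov{e^*}$ is the normalized sum of the $IL$ identically distributed martingale differences $s_*(Z_j)$. The average of their squares tends to $\|s_*\|^2$ in $L^1$, by the ergodic theorem. The martingale central limit theorem gives the limit $\mathcal N(0,\|s_*\|^2)$. For $\widehat c$, the same argument applies to $h_*+s_*$, because the normalized sum of the boundary terms $u_*(X_0)-u_*(X_N)$ has norm at most $2N^{-1/2}\|u_*\|$.

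In both regimes, the Cram\'er--Wold device and Slutsky's lemma give the vector limits.

\emph{Step 4: $r=\infty$.} In this case $X_1$ is a function of $(X_0,\zeta_0)$, so $s_u=0$ for every $u$. By ergodicity, the range of $\Id-P_\delta$ is dense in the centered functions of $L^2(\mu)$. So $\inf_u\|g_u\|=0$, and $\Sigma=0$.
\end{proof}

\begin{remark}[The covariance of least squares]\label{rmk:correct}
The arXiv version of {\rm\cite[Theorem 3.5]{LLY21}} builds the limiting covariance from $\phi Y$ instead of $\phi(Y-\phi^\top c^*)$. This omits the fluctuation of the normal matrix, which has the same order. For example, take a scalar Ornstein--Uhlenbeck process with $N=1$ and $\phi=(x,\xi)^\top$. All variables are jointly Gaussian, and the two choices have the different covariances $\E[Y_0^2]A+bb^\top$ and $\E[(Y_0-\phi^\top c^*)^2]A$. All our comparisons are with the corrected matrix $\Sigma^\LS$.
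\end{remark}

\subsection{Optimality for grid data}

We call a law $\Pi'$ of $(x,\zeta,y)$ \emph{admissible} if $x$ and $y$ have the same law, $\zeta$ has law $\nu$ and is independent of $x$, and
\[
c(\Pi')=\Pi'(\phi\phi^\top)^{-1}\Pi'(\phi Y)
\]
exists. Such a law generates a stationary Markov chain driven by independent Gaussian inputs. This is the natural model for grid data when the solver is treated as a black box.

\begin{theorem}[The covariance is optimal]\label{thm:gridlow}
Let Assumptions \ref{as:mom} and \ref{as:erg} hold. Let one of $M,N$ be fixed and the other tend to infinity, and let $\Sigma$ be as in Theorem \ref{thm:grid}. For every $a$ and every $\eta>0$ there is a curve of admissible laws $\Pi_\theta$, with $\Pi_0=\Pi$, such that every estimator $\check c$ based on stationary grid data satisfies
\begin{equation}\label{eq:LAM}
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le R/\sqrt n}\E_{\Pi_\theta}\Big[R\wedge n\big|a^\top(\check c-c(\Pi_\theta))\big|^2\Big]\ \ge\ a^\top\Sigma a-\eta .
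\end{equation}
For each fixed $t$ and $\theta=t/\sqrt n$, the law of $\sqrt n\,a^\top(\wt c-c(\Pi_\theta))$ under $\Pi_\theta$ tends to $\mathcal N(0,a^\top\Sigma a)$.
\end{theorem}

\begin{proof}
We use the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vdVW96} in the following form. Suppose the model is locally asymptotically normal at the rate $\sqrt n$ with information $\mathcal I>0$, and $a^\top c(\Pi_\theta)$ has derivative $\dot c$ at $0$. Then the left side of \eqref{eq:LAM} is at least $\dot c^2/\mathcal I$. The loss is bounded, so the laws of the data may be changed by $o(1)$ in total variation.

We may assume that $a^\top\Sigma a>0$. To compute $\dot c$ we use the identity
\[
c(\Pi_\theta)-c^*=\Pi_\theta(\phi\phi^\top)^{-1}A\,\Pi_\theta(\psi).
\]

\emph{Fixed $N$.} Take the tangent pair of Lemma \ref{lem:proj}(b). Let $\ell_\theta$ be $\ell\mathbf 1_{|\theta\ell|\le1/8}$ minus its mean. Let $s_\theta$ be $s\mathbf 1_{|\theta s|\le1/8}$ minus its conditional mean given $(X_0,\zeta_0)$. Then $|\theta\ell_\theta|$ and $|\theta s_\theta|$ are at most $1/4$. The differences $\ell_\theta-\ell$ and $s_\theta-s$ are $o(1)$ in $L^2$ and $o(\theta)$ in $L^1$.

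The probability measure $\Pi'_\theta=(1+\theta\ell_\theta(x)+\theta s_\theta)\Pi$ has $(x,\zeta)$-marginal $(1+\theta\ell_\theta)\mu\otimes\nu$. Write its $y$-marginal as $(1+\theta\ell_\theta+\Delta)\mu$. By \eqref{eq:tangent}, $\Delta$ is $o(\theta)$ in $L^2(\mu)$ and $o(\theta^2)$ in $L^1(\mu)$. We remove this mismatch by setting
\[
\varpi=\frac{(\Delta_+\mu)\otimes\nu\otimes(\Delta_-\mu)}{\mu(\Delta_+)},\qquad \Pi_\theta=\frac{\Pi'_\theta+\varpi}{1+\mu(\Delta_+)},
\]
with $\varpi=0$ if $\Delta=0$. Both state marginals of $\Pi_\theta$ are proportional to $(1+\theta\ell_\theta+\Delta_+)\mu$, and $\zeta$ has law $\nu$ independently of $x$.

For tempered $G$, the Cauchy--Schwarz inequality gives $\varpi(|G|)\le C\mu(|\Delta|V^q)=o(\theta)$. Hence
\[
\Pi_\theta(G)=\Pi(G)+\theta\ip{T_1,G(Z_0)}+o(\theta).
\]
So $\Pi_\theta$ is admissible for small $\theta$. By Lemma \ref{lem:proj}, $\dot c=\ip{T_1,\psi_a(Z_0)}=\ip{e^*,S}=\|e^*\|^2$.

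Let $\mathbb Q_\theta$ be the law of a trajectory whose initial law and transition kernel are those of $\Pi'_\theta$. Its density with respect to the true trajectory law is
\[
\Xi_\theta=(1+\theta\ell_\theta(X_0))\prod_{j<N}\Big(1+\frac{\theta s_\theta(Z_j)}{1+\theta\ell_\theta(X_j)}\Big).
\]
In the stationary chain of $\Pi_\theta$, mark each step $z$ with probability $\frac{d\varpi}{d(\Pi'_\theta+\varpi)}(z)$. By stationarity, some step is marked with probability at most $N\mu(\Delta_+)=o(\theta^2)$. The part of the trajectory law without marks is dominated by $\mathbb Q_\theta$. So the two laws differ by $o(\theta^2)$ in total variation, and their $M$-fold products differ by $o(1)$ when $|\theta|\le R/\sqrt n$.

Now $\sqrt{\Xi_\theta}$ is a smooth function of the variables $\theta\ell_\theta(X_j)$ and $\theta s_\theta(Z_j)$, which lie in $[-1/4,1/4]$. Taylor's formula and the uniform integrability of $\ell_\theta^2$ and $s_\theta^2$ give $(\sqrt{\Xi_\theta}-1)/\theta\to T_N/2$ in $L^2$. Thus $\mathbb Q_\theta$ is differentiable in quadratic mean with score $T_N=\sqrt Ne^*$. The model is therefore locally asymptotically normal, with central sequence $\sqrt M\,\ov{e^*}$ and $\mathcal I=\|e^*\|^2$. This gives $\dot c^2/\mathcal I=a^\top\Sigma_Na$.

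\emph{Fixed $M$.} Let $s\ne0$ be bounded with conditional mean zero given $(x,\zeta)$. Multiply the conditional law of $(\zeta,y)$ given $x$ by $1+\theta s$. Fix a large $q$. On functions normed by $\sup|g|/V^q$, this changes the operator $P_\delta$ by $O(\theta)$. By Assumption \ref{as:erg}, $1$ is a simple eigenvalue of $P_\delta$ and the rest of its spectrum lies in a smaller disc. So for small $\theta$ the new kernel has an invariant law $\mu_\theta$ with $\int V^q\,d|\mu_\theta-\mu|=O(\theta)$.

Let $\Pi_\theta$ be the law of one stationary step of this kernel. It is admissible. Since its two state marginals agree and $g_{u_*}=0$,
\[
\Pi_\theta(\psi_a)=\int\E_x\big[(1+\theta s)\big(\psi_a+u_*(X_1)-u_*(x)\big)\big]\mu_\theta(dx)=\theta\ip{s,s_*}+O(\theta^2).
\]
Thus $\dot c=\ip{s,s_*}$.

Since $M$ is fixed, we may replace the initial law $\mu_\theta$ by $\mu$. The log-likelihood ratio is then the sum of $\log(1+\theta s(Z_j))$ over all steps. The martingale central limit theorem and the ergodic theorem give local asymptotic normality, with central sequence $n^{-1/2}\sum s(Z_j)$ and $\mathcal I=\|s\|^2$. Choosing $s$ close to $s_*$ proves \eqref{eq:LAM}.

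In both cases $\sqrt I\,\ov{e^*}$ and the central sequence are jointly asymptotically normal, with covariance $\dot c$. The last assertion follows from the proof of Theorem \ref{thm:grid} and Le Cam's third lemma.
\end{proof}

\subsection{Convergence of the estimator for path data}

By Theorems \ref{thm:grid} and \ref{thm:gridlow}, the unrecorded noise is the only obstacle to a rate faster than $n^{-1/2}$. We now find the rate when the whole path is available.

Let $\sigma_1,\dots,\sigma_m$ be the columns of $\sigma$. For vector fields, write $[W_1,W_2]=\nabla W_2\,W_1-\nabla W_1\,W_2$, and put
\[
W^\circ=[f,W]+\tfrac12\sum_l[\sigma_l,[\sigma_l,W]].
\]
Define $\cW_0=\{\sigma_1,\dots,\sigma_m\}$ and $\cW_{j+1}=\cW_j\cup\{W^\circ,[\sigma_l,W]:W\in\cW_j,\ l\le m\}$.

\begin{assumption}\label{as:smooth}
The functions $f$, $V$ and $\phi$ are tempered smooth, and one of the following holds for all $x,z\in\R^d$.

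{\rm(a)} The matrix $\sigma$ is invertible, and $z^\top\nabla f(x)z\le C(1+\log V(x))|z|^2$.

{\rm(b)} We have $|\nabla f(x)|\le C(1+\log V(x))$, and $\sum_{W\in\cW_{j_0}}(z\cdot W(x))^2\ge c|z|^2$ for a fixed $j_0$.
\end{assumption}

The next lemma follows the usual probabilistic proof of H\"ormander's theorem. We include the argument because we need the dependence on the starting point.

\begin{lemma}\label{lem:smooth}
Let Assumptions \ref{as:erg} and \ref{as:smooth} hold.

{\rm(a)} If $\Psi(x_0,\xi,y)$ is tempered smooth, then so is $(t,x_0,x,\xi)\mapsto\E_x\Psi(x_0,\xi+\mB_t,\mX_t)$, for $0\le t\le\delta$.

{\rm(b)} If $g$ is Borel and tempered, then $P_\delta g$ is tempered smooth.
\end{lemma}

\begin{proof}
(a) The noise is additive, so the solution is a smooth function of $x$ and the driving path on the open set $\{V_*<\infty\}$. Let $\cJ_{s,t}$ solve $\partial_t\cJ_{s,t}=\nabla f(\mX_t)\cJ_{s,t}$ with $\cJ_{s,s}=\Id$. Gronwall's inequality gives $|\cJ_{s,t}|\le(eV_*)^{C\delta}$ for $s\le t\le\delta$.

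The first derivative of $\mX_t$ in $x$ is $\cJ_{0,t}$, and its derivative in the Cameron--Martin directions has kernel $\cJ_{s,t}\sigma$. Each higher derivative solves the same linear equation, with a source that is a polynomial in lower derivatives and in derivatives of $f$. By induction, each derivative is bounded by $CV_*^q$.

To justify differentiation under the expectation, let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. The sets $\{V_*\le2R\}$ are closed. So multiplication by $\chi(V_*/R)$ makes each of the above functionals locally Lipschitz everywhere, in $x$ and in the Cameron--Martin directions. The extra term from differentiating the cutoff is at most $CV_*^q\mathbf 1_{R\le V_*\le2R}$. By \eqref{eq:moments} it tends to zero in every $L^k$ as $R\to\infty$, locally uniformly in $x$.

It follows that $\mX_t$ and its $x$-derivatives are Malliavin smooth, with Sobolev norms tempered in $x$, and that $x$-derivatives commute with $\E_x$. This proves (a) for the space derivatives. By Dynkin's formula, a time derivative replaces $\Psi$ by its image under the generator of $(\mB,\mX)$, which is again tempered smooth.

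(b) We first show that the inverse of the Malliavin matrix
\[
\mathcal M=\int_0^\delta\cJ_{s,\delta}\sigma\sigma^\top\cJ_{s,\delta}^\top\,ds
\]
has moments of all orders that are tempered in $x$. Under Assumption \ref{as:smooth}(a), we have $|\cJ_{s,\delta}-\Id|\le1/2$ when $\delta-s\le cV_*^{-q}$. Hence $\mathcal M\succeq cV_*^{-q}\Id$, which suffices.

Under Assumption \ref{as:smooth}(b), we also have $|\cJ_{0,t}^{-1}|\le CV_*^q$. For a unit vector $z$ put
\[
y_W(t)=z\cdot\cJ_{0,t}^{-1}W(\mX_t),\qquad \cE_j=\sum_{W\in\cW_j}\int_0^\delta y_W^2\,dt .
\]
It\^o's formula gives $dy_W=y_{W^\circ}dt+\sum_ly_{[\sigma_l,W]}d\mB^l$.

We use Norris's lemma \cite[Lemma 2.3.2]{Nua06} in the following form. Suppose that $dy=\mathsf a\,dt+\mathsf u\cdot d\mB$ and $d\mathsf a=\mathsf a'dt+\mathsf u'\cdot d\mB$ on $[0,\delta]$, with adapted coefficients. For $k\ge2$ let $\mathfrak m_k=\E\sup_t(|\mathsf a|+|\mathsf u|+|\mathsf a'|+|\mathsf u'|)^k$. Then, for $\eta$ below a threshold that does not depend on these processes,
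\[
\PP\Big(\int_0^\delta y^2dt<\eta^9,\ \int_0^\delta(\mathsf a^2+|\mathsf u|^2)dt\ge\eta\Big)\le\mathfrak m_k\,\eta^{k/28}+\exp(-\eta^{-1/28}).
\]
For $y=y_W$, the numbers $\mathfrak m_k$ are tempered in $x$.

Call a family of events \emph{rare} if, for every $k$, its probability is at most $C_kV(x)^{q_k}\eta^k$ for all $\eta\le1$, $x$ and $z$. Norris's lemma, applied with $\eta^2$, shows that $\{\cE_j<\eta^{18},\ \cE_{j+1}\ge\eta\}$ is rare. The bracket condition gives $\cE_{j_0}\ge cV_*^{-q}$, so $\{\cE_{j_0}<\eta\}$ is rare. By downward induction, $\{\cE_0<\eta\}$ is rare.

Now $\cE_0=z^\top\mathcal Rz$, where $\mathcal M=\cJ_{0,\delta}\mathcal R\cJ_{0,\delta}^\top$, and $\{|\mathcal R|>1/\eta\}$ is rare. A union bound over an $\eta^2$-net of the unit sphere shows that $\{\lambda_{\min}(\mathcal R)<\eta\}$ is rare. This proves the claim about $\mathcal M^{-1}$.

The integration by parts formula \cite[Proposition 2.1.4]{Nua06} writes $\E[(\partial^{\mathbf k}g)(\mX_\delta)F]$ as $\E[g(\mX_\delta)F_{\mathbf k}]$. The $L^2$ norm of $F_{\mathbf k}$ is bounded polynomially in Sobolev norms of $F$ and $\mX_\delta$ and in moments of $\mathcal M^{-1}$. Together with the chain rule, this gives, for every multi-index $\mathbf k$,
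\[
|\partial^{\mathbf k}P_\delta g(x)|\le C_{\mathbf k}V(x)^{q_{\mathbf k}}\big(P_\delta g^2(x)\big)^{1/2},\qquad g\in C_c^\infty(\R^d).
\]
Among the functions with $|g|\le V^q$, consider those for which $P_\delta g$ is smooth and obeys these bounds. This class is closed under pointwise limits, by dominated convergence and the Arzel\`a--Ascoli theorem. It therefore contains every Borel function with $|g|\le V^q$.
\end{proof}

\begin{lemma}\label{lem:rep}
Let Assumptions \ref{as:erg} and \ref{as:smooth} hold, and let $G(x,\xi,y)$ be tempered smooth. There are tempered smooth functions $u$ on $\R^d$ and $\gamma$ on $[0,\delta]\times\R^{2d+m}$ such that, for every initial law,
\begin{equation}\label{eq:rep}
G(X_0,\xi_0,X_1)-\Pi(G)=u(X_0)-u(X_1)+\int_0^\delta\gamma(\mU_t)\cdot d\mB_t\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
The function $g(x)=\E_xG(x,\xi_0,X_1)-\Pi(G)$ is centered, and it is tempered smooth by Lemma \ref{lem:smooth}(a). The sum $u=\sum_{j\ge0}P_{j\delta}g$ is tempered by Assumption \ref{as:erg}. Since $u=g+P_\delta u$, it is tempered smooth by Lemma \ref{lem:smooth}(b). Hence so is
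\[
\Phi(t,x_0,x,\xi)=\E_x\big[G(x_0,\xi+\mB_{\delta-t},\mX_{\delta-t})+u(\mX_{\delta-t})\big].
\]
Given $X_0$, the process $\Phi(\mU_t)$ is a martingale. It starts at $\Pi(G)+u(X_0)$ and ends at $G(X_0,\xi_0,X_1)+u(X_1)$. It\^o's formula gives \eqref{eq:rep} with $\gamma=\sigma^\top\nabla_x\Phi+\nabla_\xi\Phi$.
\end{proof}

\begin{theorem}[Convergence for path data]\label{thm:path}
Let Assumptions \ref{as:mom}, \ref{as:erg} and \ref{as:smooth} hold. Let the trajectories start from a law $\rho$ with $\rho(V^q)<\infty$ for all $q$. Suppose that either $\rho\ge\alpha\mu$ for some $\alpha>0$, or $N\ge\Lambda$. Fix $\varepsilon\in(0,1)$ and use the path controls. Then for every $k$ there is a constant $C$, independent of $M$ and $N$, such that
\[
\PP\big(|\wt c-c^*|>(MN)^{-1+\varepsilon}\big)\le C\,(MN)^{-k}.
\]
The same bound holds for $|\wt\Pi(G)-\Pi(G)|$, for every tempered smooth $G$, with $C$ depending on $G$.
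\end{theorem}

\begin{proof}
We may assume that $n$ is large. We say that an event is \emph{typical} if its probability is $1-O(n^{-\infty})$. Index the steps of all trajectories by $i=1,\dots,n$, and let $G_i$ be the value of $G$ at step $i$.

\emph{Step 1: $G-\Pi(G)$ is nearly a combination of controls.} We claim that there is a deterministic $\beta\in\R^J$ such that, typically,
\begin{equation}\label{eq:approx}
|\beta|\le CK,\qquad \max_i|G_i-\Pi(G)-\beta^\top H_i|\le n^{-1}.
\end{equation}
Fix an integer $k_0\ge1+2D+2(3D+2)/\varepsilon$. Take $u$ and $\gamma$ from Lemma \ref{lem:rep}. By higher-order reflection, extend $\gamma$ in time to a $C^{k_0}$ function with tempered derivatives that vanishes for $t\notin(-\delta,2\delta)$. With $\chi$ as above, put
\[
u_R=u\,\chi(V/R),\qquad \gamma_R=\gamma\,\chi(V(x_0)/R)\,\chi(V(x)/R)\,\chi(|\xi|^2/R^2).
\]
Their $C^{k_0}$ norms are at most $CR^{q_0}$ for some $q_0\ge2$. Choose $R=K^{1/q_0}$. Then these norms are at most $CK$, and the supports lie in the ball of radius $C\sqrt K$. We may therefore extend both functions with period $2\pi K$ in each variable.

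Their Fourier frequencies lie in the lattice of mesh $1/K$. The coefficient at frequency $\omega$ is at most $CK(1+|\omega|)^{-k_0}$. Keeping only the frequencies in $\Omega^d$ and $\Omega^D$, respectively, causes a uniform error of at most
\[
CK\cdot K^D\cdot K^{D-k_0}\le Cn^{-2}.
\]
Insert the two truncated series in the right side of \eqref{eq:rep}. The result has the form $\beta^\top H$, and $|\beta|\le CK$ by Parseval's identity.

Since $R$ is at least a positive power of $n$, \eqref{eq:moments} shows that typically $V(\mX_t)\le R$ and $|\mB_t-\mB_{t_j}|\le R$ throughout every step. On this event, \eqref{eq:rep} holds with the periodic functions $u_R,\gamma_R$ in place of $u,\gamma$, by locality of the It\^o integral. The remainder in \eqref{eq:approx} is then a term of size $Cn^{-2}$ plus an It\^o integral whose integrand is bounded by $Cn^{-2}$. The exponential martingale inequality proves \eqref{eq:approx}.

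\emph{Step 2: the convex hull of the controls nearly contains $0$.} Put
\[
R_0=\sqrt J\log n,\qquad \tau=R_0J\,n^{-1}\log^4n\le R_0 .
\]
Each entry of $H$ is either bounded by $2$ or is an It\^o integral with integrand bounded by $1$. So typically $\max_i|H_i|\le R_0$. Moreover, in equilibrium, $\E H=0$ and $\E[|H|\mathbf 1_{|H|>R_0}]\le\tau/2$.

For a unit vector $z\in\R^J$, let $p_z$ be the equilibrium probability that $z\cdot H\le\tau$. Then
\[
0=\E[z\cdot H]\ge\tau(1-p_z)-R_0p_z-\tau/2,\qquad\text{so}\qquad p_z\ge\frac{\tau}{4R_0}.
\]

We now select at least $n/(2\Lambda)$ of the steps.
\begin{itemize}
\item If $N<\Lambda$, select the first step of each trajectory. These steps are independent, and the law of each dominates $\alpha$ times the equilibrium law.
\item If $N\ge\Lambda$, select steps $\Lambda-1,2\Lambda-1,\dots$ of each trajectory. By Lemma \ref{lem:dec}, we may treat them as independent and in equilibrium. Put $\alpha=1$ in this case.
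\end{itemize}
In both cases, the probability that all selected steps have $z\cdot H_i>\tau$ is at most $\exp(-\alpha n\tau/(8\Lambda R_0))$.

Take a $(\tau/R_0)$-net of the unit sphere with at most $(3R_0/\tau)^J\le(3n)^J$ points. Suppose that $\max_i|H_i|\le R_0$ and that the convex hull of the $H_i$ is farther than $2\tau$ from $0$. By separation, some unit vector $z$ has $z\cdot H_i>2\tau$ for all $i$. The nearest point $z'$ of the net then has $z'\cdot H_i>\tau$ for all $i$. The probability that the net contains such a point is at most
\[
\exp\Big(J\log(3n)-\frac{\alpha J\log^4n}{8\Lambda}\Big)=O(n^{-\infty}).
\]
Thus typically there are feasible weights $w^0$ in \eqref{eq:weights} with $|\ov{w^0H}|\le2\tau$.

\emph{Step 3: conclusion.} Feasibility implies $\ov{(w^0-1)^2}\le n$. Comparing the objective in \eqref{eq:weights} at $w$ and at $w^0$ gives
\[
|\ov{wH}|^2\le\lambda n+4\tau^2=n^{-2}+4\tau^2 .
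\]
The weights are nonnegative with mean one. Hence \eqref{eq:approx} gives, typically,
\[
|\wt\Pi(G)-\Pi(G)|\le|\beta|\,|\ov{wH}|+n^{-1}\le CK^{3D+1}n^{-1}\log^5n=o(n^{-1+\varepsilon}).
\]
Apply this to the entries of $\phi\phi^\top$ and $\phi Y$. The map $(A,b)\mapsto A^{-1}b$ is Lipschitz near the true values, so the bound for $\wt c$ follows.
\end{proof}

\begin{remark}[Accuracy of the inferred scheme]
For equilibrium data the theorem holds for all $M$ and $N$, with $\alpha=1$. By the Borel--Cantelli lemma, the rate also holds almost surely. The one-step mean square error of the inferred scheme exceeds its minimum by $(\wt c-c^*)^\top A(\wt c-c^*)=O(n^{-2+2\varepsilon})$, compared with order $n^{-1}$ for least squares. The estimate $\wt\Pi(Y^2)-\wt b^\top\wt c$ of the residual variance converges at the rate $n^{-1+\varepsilon}$ as well.
\end{remark}

\subsection{Optimality for path data}

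We need one explicit formula. Let $d=m=1$, and let Assumptions \ref{as:mom}, \ref{as:erg} and \ref{as:smooth} hold. Suppose that $\phi_p=\sigma\xi/\delta$ and that the other basis functions depend only on $x$. Then $\phi_p$ is orthogonal to the others. The Malliavin derivative of $\mX_\delta$ at time $s$ is $\sigma\cJ_{s,\delta}$, so Gaussian integration by parts gives
\begin{equation}\label{eq:cp}
c_p^*=\mu(\mathsf k),\qquad \mathsf k(x):=\frac{\E_x[\xi_0Y_0]}{\sigma}=\frac1\delta\int_0^\delta\E_x\exp\Big(\int_s^\delta f'(\mX_t)\,dt\Big)ds .
\end{equation}

\begin{theorem}[The exponent is optimal]\label{thm:pathlow}
Let $d=m=1$, $\sigma=\sqrt2$ and $\phi=(x,\sigma\xi/\delta)^\top$. There is a family of drifts that satisfies Assumptions \ref{as:mom}, \ref{as:erg} and \ref{as:smooth} with uniform constants and has the following property. For all $M,N$ with $n\ge2$, every estimator $\check c$ based on path data in equilibrium satisfies
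\[
\sup_f\ \PP_f\Big(|\check c-c^*(f)|\ge n^{-1}e^{-C\sqrt{\log n}}\Big)\ge\frac14 ,
\]
where $C$ depends only on $\delta$.
\end{theorem}

\begin{proof}
Fix a nonzero smooth function $\vartheta$ with values in $[0,1]$ and support in $[0,1]$. The family consists of
\[
f_\infty(x)=-x\qquad\text{and}\qquad f_R(x)=-x-\int_{-\infty}^{x-R}\vartheta(y)\,dy,\quad R\ge0 .
\]
The function $f_R(x)+x$ and all its derivatives are bounded uniformly in $R$. So the Lyapunov bounds with $V=1+x^2$ are uniform. The minorization on compact sets is uniform as well, by Girsanov's theorem. Hence the assumptions hold with uniform constants.

The invariant measure $\mu_R$ has density proportional to $\exp(-x^2/2-\Theta(x-R))$, where $\Theta''=\vartheta$ and $\Theta=0$ on $(-\infty,0]$. Since $\Theta\ge0$, the measure $\mu_R$ dominates the standard Gaussian law $\mu_\infty$ on $(-\infty,R]$. Its density on $[R,R+1]$ is at least $ce^{-(R+1)^2/2}$.

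The two drifts agree on $(-\infty,R]$. So the law of the data under $f_R$ dominates the law under $f_\infty$, restricted to the event that no path exceeds $R$. Under $f_\infty$ the process is stationary Gaussian with variance one. Put $C_0=\E\sup_{t\le\delta}\mX_t$ and $R=C_0+\sqrt{2\log(2n)}$. By Gaussian concentration, some path exceeds $R$ with probability at most $ne^{-(R-C_0)^2/2}=1/2$. Thus the two laws have a common part of mass at least $1/2$.

We have $f_\infty'=-1$ and $f_R'=-1-\vartheta(\cdot-R)$. Use \eqref{eq:cp}, stationarity, and the inequality $1-e^{-z}\ge e^{-\delta}z$ for $0\le z\le\delta$. This gives
\[
c_1^*(f_\infty)-c_1^*(f_R)\ge\frac{\delta e^{-2\delta}}2\,\mu_R\big(\vartheta(\cdot-R)\big)\ge ce^{-(R+1)^2/2}\ge2n^{-1}e^{-C\sqrt{\log n}} .
\]
Every value of $\check c$ misses one of the two targets by at least half of this gap. One of these two events has mass at least $1/4$ under the common part.
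\end{proof}

The constant in Theorem \ref{thm:path} depends on the system only through the constants in the assumptions, $|A^{-1}|$, $\alpha$ and the moments of $\rho$. It is therefore uniform over this family, and the minimax exponent on the family is exactly $1$.

\section{Examples}\label{sec:ex}

We check the assumptions for the three test systems of \cite{LLY21}. The schemes considered there use, in each coordinate, the basis functions $x$, a drift term, and $\sigma\xi/\delta$, with the first one optional. The drift term is $f$ for IS-EM, a Runge--Kutta increment for IS-RK4, and $(\Id-\delta\nabla f)^{-1}f$ for IS-SSBE.

For all three systems, the minorization condition is established in \cite{MSH02}, and $\mu$ has a density. The basis functions below are real analytic, so $A$ is invertible once linearly dependent ones are removed. It remains to find $V$ and to check Assumption \ref{as:smooth}. In each example, the scheme selected in \cite{LLY21} is covered for every $\delta>0$.

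\subsection{Double-well potential and other scalar equations}

Let $f$ be a positive multiple of $x-x^3$. Then $V=1+x^2$ satisfies the Lyapunov bounds, and $f'$ is bounded above. The bases of IS-EM and IS-RK4 are polynomials, so all our assumptions hold.

The next result measures the gain from calibration on the original grid data.

\begin{proposition}[Size of the gain]\label{prop:gain}
Let $d=m=r=1$, and let $f$ be a drift that is not affine and satisfies Assumptions \ref{as:erg} and \ref{as:smooth}. Take the IS-EM basis $\phi=(x,f(x),\sigma\xi/\delta)^\top$ and $a=(0,0,1)^\top$. There is a constant $C_f>0$ such that, as $\delta\to0$,
\[
a^\top\Sigma_\infty^\LS a=C_f\,\delta+O(\delta^{3/2}),\qquad a^\top\Sigma_\infty a=O(\delta^2).
\]
\end{proposition}

\begin{proof}
Here $\psi_a=\xi_0(Y_0-\phi^\top c^*)/\sigma$, and so $g_0=\mathsf k-\mu(\mathsf k)$. Expanding the exponential in \eqref{eq:cp} and using \eqref{eq:moments} gives $\mathsf k=1+\frac\delta2f'+O(\delta^2V^q)$. Therefore
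\[
c_2^*=1+O(\delta),\qquad g_0=\tfrac\delta2\big(f'-\mu(f')\big)+O(\delta^2V^q).
\]

The Euler residual $Y_0-f(X_0)-\sigma\xi_0/\delta$ is $O(\delta^{1/2})$ in $L^4$. So is its projection on the fixed space spanned by $X_0$ and $f(X_0)$, and so is $(c_2^*-1)\sigma\xi_0/\delta$. Hence $Y_0-\phi^\top c^*=O(\delta^{1/2})$ in $L^4$, and $\|\psi_a\|=O(\delta)$.

Let $v=\frac12\int_0^\infty(P_tf'-\mu(f'))\,dt$. This function is tempered and does not depend on $\delta$. For all $t$,
\[
v-P_tv=\frac12\int_0^t\big(P_sf'-\mu(f')\big)ds .
\]
Taking $t=1$ and applying Lemma \ref{lem:smooth} with step $1$ shows that $v$ is tempered smooth. Letting $t\to0$ shows that $v$ is not constant, because $f'$ is not. Taking $t=\delta$ shows that the centered function $g_0-(v-P_\delta v)$ is $O(\delta^2V^q)$. Apply $\sum_jP_{j\delta}$ to this function. Since $\sum_je^{-\kappa_qj\delta}=O(1/\delta)$, we obtain $u_*=v+O(\delta V^q)$.

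By It\^o's formula,
\[
h_*+s_*=\psi_a+u_*(X_1)-u_*(X_0)=\sigma v'(X_0)\xi_0+O(\delta)\quad\text{in }L^2 .
\]
This proves the first claim with $C_f=\sigma^2\mu(v'^2)$, which is positive because $\mu$ has a positive density. The leading term is a function of $(X_0,\zeta_0)$, so it does not contribute to $s_*$. Hence $\|s_*\|=O(\delta)$.
\end{proof}

\subsection{A gradient system in two dimensions}

Here $f=-\nabla V$ with $V(x)=\exp(\mu_1x_1^2/2+\mu_2x_2^2/2)$, where $\mu_1,\mu_2>0$, and $\sigma$ is a nonzero multiple of the identity. The potential is itself a tempered smooth Lyapunov function, since
\[
\cA V^q\le V^q\big(C_q(1+|x|^2)-c|x|^2V\big).
\]
It is convex, so Assumption \ref{as:smooth}(a) holds and $\Id-\delta\nabla f\succeq\Id$. The bases of IS-EM and IS-SSBE are therefore tempered smooth. The IS-RK4 basis contains iterated exponentials and is not covered for this system.

\subsection{The stochastic Lorenz system}

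Here
\[
f(x)=\big(a_1(x_2-x_1),\ x_1(a_2-x_3)-x_2,\ x_1x_2-a_3x_3\big)
\]
with positive parameters. The columns $\sigma_1,\sigma_2$ are nonzero multiples of the first two coordinate vectors, and there is no noise in $x_3$. With $x^*=(0,0,a_1+a_2)$,
\[
(x-x^*)\cdot f(x)=-a_1x_1^2-x_2^2-a_3x_3(x_3-a_1-a_2)\le C-c|x|^2 .
\]
Take $V(x)=\exp\sqrt{1+|x-x^*|^2}$. Then $\cA V^q\le(C_q-c|x|)V^q$, and $|\nabla f|\le C(1+|x|)\le C\log V$.

The bracket $[\sigma_2,\sigma_1^\circ]$ is a nonzero constant multiple of $\partial_1\partial_2f=(0,0,1)$. So Assumption \ref{as:smooth}(b) holds with $j_0=2$. All our results apply to the polynomial bases of IS-EM and IS-RK4, although the noise is degenerate and no formula for $\mu$ is available.

\section{Conclusions and outlook}\label{sec:end}

Reweighting the data improves the convergence theorem for inference-based schemes, while the inferred scheme keeps its form and its limit. With grid data, the calibrated estimator attains the local minimax covariance for every trajectory length. With path data, it raises the exponent of convergence from $1/2$ to any number below $1$, and no exponent above $1$ is possible.

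Several questions remain. (1) Solver error. In practice the paths and the integrals \eqref{eq:pathH} are computed on a fine mesh, and the resulting bias has to be balanced against the smaller sampling error. (2) Dimension. The exponent in Theorem \ref{thm:path} does not depend on $d$, but the constants grow with $d$ and with $1/\varepsilon$. We have not tested numerically at what data size the faster rate takes over. (3) Long-time statistics. Calibration reduces the sampling error and leaves the approximation error of the basis unchanged. The effect of both errors on the invariant measure of the inferred scheme is not addressed here.

\end{document}
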